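\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\indi}{\boldsymbol 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}

\begin{document}
\title{On the absence of first-order transitions for directed polymers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the limiting free energy of the nearest-neighbor directed polymer in an i.i.d.\ Gaussian environment is continuously differentiable in the inverse temperature, at every positive temperature and in every dimension. The Hamiltonian therefore concentrates under the Gibbs measure at all such temperatures. More generally, the average along the polymer of any bounded Lipschitz local observable converges to a deterministic limit.
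\end{abstract}

\section{Introduction and main results}

The purpose of this paper is to show that the Gaussian directed polymer on the lattice has no first-order phase transition. Fix $d\geq1$. Let $\Sigma_N$ be the set of nearest-neighbor paths $S=(S_0,\dots,S_N)$ in $\mathbb Z^d$ with $S_0=0$, and let $\nu_N$ be the uniform probability measure on it. Given i.i.d.\ standard normal weights $\omega(t,x)$, define the Hamiltonian and the partition function by
\[
H_N(S)=\sum_{t=1}^N\omega(t,S_t),\qquad Z_N(\beta)=\int_{\Sigma_N}e^{\beta H_N(S)}\nu_N(dS).
\]
We write $G_{N,\beta}$ for the Gibbs measure and $\la\cdot\ra_\beta$ for the average over independent samples $S^1,S^2,\dots$ from it. Their overlaps are $R_{i,j}=N^{-1}\#\{1\leq t\leq N:S^i_t=S^j_t\}$. It is classical \cite{CH,Co} that
\[
F(\beta)=\lim_{N\to\infty}\frac1N\log Z_N(\beta)
\]
exists a.s.\ and in $L^1$, is convex, and satisfies $F(\beta)\leq\beta^2/2$.

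Auffinger and Chen \cite{AC} showed, for a general disordered system, that $H_N/N$ concentrates around $F'(\beta)$ whenever this derivative exists, and they asked what happens when it does not. In mean-field spin glasses the hypothesis can be checked from the Parisi formula. For polymers, $F(\beta)=\beta^2/2$ up to a critical point $\beta_c$, which is zero for $d\leq2$, and no usable formula is known beyond it \cite{Co}. Results on the low-temperature phase, such as the localization theorem of Bates and Chatterjee \cite{BC}, have accordingly been stated under the assumption that $F'(\beta)$ exists. Convexity guarantees this outside a countable set, and we are not aware of an earlier proof at any prescribed $\beta>\beta_c$. Our first result says that the exceptional set is empty.

\begin{theorem}\label{thm1}
For every $d\geq1$, the function $F$ is continuously differentiable on $(0,\infty)$. Consequently, for every $\beta>0$,
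\[
\lim_{N\to\infty}\Bigl\la\Bigl|\frac{H_N(S)}N-F'(\beta)\Bigr|\Bigr\ra_\beta=0\ \ a.s.\qquad\text{and}\qquad\lim_{N\to\infty}\e\la R_{1,2}\ra_\beta=1-\frac{F'(\beta)}\beta .
\]
\end{theorem}

The energy plays no special role here. Fix $k\geq1$. A \emph{local observable} is a bounded function
\[
\Phi_t=\Phi\Bigl((S_{t+j}-S_t)_{1\leq j\leq k},\ (\omega(t+j,S_t+z))_{1\leq j\leq k,\,|z|\leq k}\Bigr)
\]
that is Lipschitz in the weights. Put $A_N=\sum_{t=0}^{N-k}\Phi_t$ and
\[
P(\lambda)=\lim_{N\to\infty}\frac1N\e\log\int_{\Sigma_N}e^{\beta H_N+\lambda A_N}d\nu_N .
\]
By Jensen's inequality the expectation is superadditive in $N$ up to an error $C|\lambda|$. Hence the limit exists, and the expectation is at most $NP(\lambda)+C|\lambda|$.

\begin{theorem}\label{thm2}
Let $d\geq1$, $\beta>0$, and let $\Phi$ be a local observable. Then $P$ is differentiable at $0$, and $P'(0)$ is continuous in $\beta$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $N$,
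\[
\e\,G_{N,\beta}\Bigl(\Bigl|\frac{A_N}N-P'(0)\Bigr|\geq\varepsilon\Bigr)\leq e^{-cN}.
\]
\end{theorem}

We add two remarks and an application.

\begin{remark}\rm
Theorem \ref{thm2} is a law of large numbers for the environment seen from the polymer. In the language of the quenched large deviation principle of Rassoul-Agha, Sepp\"al\"ainen and Yilmaz \cite{RSY}, it says that the equilibrium state is unique. The closest results that we know concern zero temperature. Martin, Sly and Zhang \cite{MSZ} identified the environment seen from a geodesic in the solvable exponential model. Bates \cite{Ba} proved convergence of the empirical law of the weights along first-passage geodesics for generic weight distributions.
\end{remark}

\begin{remark}\rm
When a Gaussian Hamiltonian has a transitive symmetry group preserving the reference measure, the free energy is concave in $\beta^2$ \cite[Remark 5.6]{CHI}, and differentiability follows. This does not apply to lattice paths, whose local geometry could in principle jump with $\beta$. The theorem of Bakhtin and Dow \cite{BD} concerns differentiability in the direction, for polymers in continuous space. Our proof uses Gaussian weights and $\beta<\infty$. We make no claim for other weights or for zero temperature.
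\end{remark}

\begin{example}[Ghirlanda--Guerra identity]\rm
Since $\e H_N(S^1)H_N(S^2)=NR_{1,2}$, Theorem \ref{thm1} and the integration by parts in \cite[Example 1]{AC} give, for every $\beta>0$, $n\geq2$ and bounded function $\phi$ of $(R_{i,j})_{i,j\leq n}$,
\[
\lim_{N\to\infty}\Bigl(\e\la\phi R_{1,n+1}\ra_\beta-\frac1n\e\la\phi\ra_\beta\,\e\la R_{1,2}\ra_\beta-\frac1n\sum_{j=2}^n\e\la\phi R_{1,j}\ra_\beta\Bigr)=0 .
\]
No perturbation of the Hamiltonian and no averaging in $\beta$ is needed.
\end{example}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

Suppose that two phases coexist. Each provides boundary conditions for a slab of fresh environment, under which the polymer in the slab belongs to that phase with probability close to one. We tilt the slab, with a density bounded independently of its length, so that it contains an unusually good reference path. A correlation inequality forces the polymer of either phase to meet this path repeatedly. Between two meetings the two paths can be exchanged, so the reference path belongs to both phases, which is impossible. This is a modification argument in the spirit of van den Berg and Kesten \cite{BK}, performed at the scale of the free energy fluctuations. Most of the work goes into finding a suitable scale.

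We fix $\beta>0$. Constants $C,c>0$ depend only on $d,\beta,\Phi$ and may change from line to line. We write $D_\pm$ for one-sided derivatives. For space-time points $z=(s,x)$ and $z'=(t,y)$, set
\[
W(z,z')=\bigl(2d\,e^{F(\beta)}\bigr)^{-(t-s)}\sum_{\gamma:z\to z'}\exp\Bigl(\beta\sum_{s<r\leq t}\omega(r,\gamma_r)\Bigr),
\]
and let
\[
W_T(x)=W\bigl((0,0),(T,x)\bigr),\qquad W_T=\sum_xW_T(x),\qquad\kappa_T(x)=-\e\log W_T(x)\in[0,\infty].
\]
Then $\kappa_{T+T'}(x+x')\leq\kappa_T(x)+\kappa_{T'}(x')$ and $\e\log W_T=o(T)$. Logarithms of partition functions of length $T$ are $C\sqrt T$-Lipschitz in $\omega$, so Gaussian concentration applies to them.

For $0<m\leq1$, concavity of $x^m$ makes $\e W_T^m$ supermultiplicative. Thus
\[
\Lambda(m):=\lim_{T\to\infty}\frac1T\log\e W_T^m\geq0\qquad\text{satisfies}\qquad\e W_T^m\leq e^{T\Lambda(m)} .
\]
W.-K. Chen \cite{Ch} proved that if $X$ is a convex function of a Gaussian vector with all exponential moments, then $m\mapsto m^{-1}\log\e e^{mX}$, extended by $\e X$ at $m=0$, is convex. Applied to $\log W_T$ and $\log W_T(x)$, this gives
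\begin{align}
\Lambda(\theta m)&\leq\theta^2\Lambda(m),&&0<\theta\leq1,\label{quad}\\
\log\e W_T(x)^m&\leq-\frac m2\kappa_T(x)+\frac14T\Lambda(2m),&&0<m\leq\tfrac12 .\label{chen}
\end{align}
We will need a polynomial lower bound to complement \eqref{quad}. It is proved in Sections \ref{sec3} and \ref{sec4}, and its proof uses only Lemmas \ref{gap} and \ref{over} from the present section.

\begin{proposition}\label{poly}
If $F(\beta)<\beta^2/2$, then $\Lambda(m)\geq m^C$ for all small $m>0$.
\end{proposition}

The first lemma turns a gap in the free energy into a gap in its derivative. A statement of this kind appears in \cite{FP}; we include a proof.

\begin{lemma}\label{gap}
If $F(\beta)<\beta^2/2$, then $D_+F(\beta)<\beta$.
\end{lemma}

\begin{proof}
Choose an even $T$ with $\e W_T(0)\geq e^2$ at all inverse temperatures $\beta'$ near $\beta$, and work at such a $\beta'>\beta$. For a probability vector $\mu$ on $\mathbb Z^d$, let $\xi=\sum_x\mu(x)W((0,x),(T,x))$. The variance of $\xi$ is at most $C\max\mu$, and by Jensen's inequality $(\log\xi)_-$ is bounded in $L^2$. Hence $\e\log\xi\geq-C$ always, and $\e\log\xi\geq1$ if $\max\mu\leq c$.

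Let $\mu_t$ be the law of $S_t$ under $G_{N,\beta'}$. Inserting $T$ new time layers at time $t$ gives
\[
\e\log W_{N+T}-\e\log W_N\geq1-C\,\p(\max\mu_t>c).
\]
The left side is at most $1/2$ for infinitely many $N$. For these $N$ we get $\e\sum_x\mu_t(x)^2\geq c'$ for all $t$, with $c'>0$ independent of $\beta'$. Gaussian integration by parts gives
\[
\e\la H_N\ra_{\beta'}=\beta'\sum_{t=1}^N\Bigl(1-\e\sum_x\mu_t(x)^2\Bigr)\leq N\beta'(1-c').
\]
So $D_+F(\beta)\leq D_-F(\beta')\leq\beta'(1-c')$, and we let $\beta'\downarrow\beta$.
\end{proof}

The usual fractional moment bound \cite{CV} reads $\sum_x\e W_T(x)^m\geq e^{T\Lambda(m)}$. The next lemma shows that this sum overcounts by the number of endpoints that can be reached cheaply.

\begin{lemma}\label{over}
For $T>2T'\geq0$ and $0<m\leq1$,
\[
\sum_x\e W_T(x)^m\geq\frac19\,e^{(T-2T')\Lambda(m)}\sum_ze^{-4m\kappa_{T'}(z)} .
\]
\end{lemma}

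\begin{proof}
Let $\mathcal C=\{z:\kappa_{T'}(z)\leq u\}$ be nonempty. Take $n$ consecutive blocks of length $T$, each consisting of a core of length $U=T-2T'$ between two margins of length $T'$. Fix $x_0\in\mathcal C$ and write $W^{(i)}(x,x')$ for the partition function across the $i$th core. For $y=(y_1,\dots,y_n)$, put
\[
Z_y=\sum_{x_i\in y_i+\mathcal C}\ \prod_{i=1}^nW^{(i)}(x_{i-1},x_i),
\]
and let $Z$ be the unrestricted sum, which has the law of $W_{nU}$.

With $y_0=0$, cross the $i$th block along $y_{i-1}\to x_{i-1}\to x_i\to y_i$. Jensen's inequality over the $2n$ margins yields
\[
\prod_{i=1}^n\e W_T(y_i-y_{i-1})^m\geq e^{-2nmu}\,\e Z_y^m .
\]
Since $Z_y\leq Z$, we have $\sum_yZ_y^m\geq Z^{m-1}\sum_yZ_y=|\mathcal C|^nZ^m$. Summing over $y$ and letting $n\to\infty$ gives $\sum_x\e W_T(x)^m\geq|\mathcal C|e^{-2mu}e^{U\Lambda(m)}$. Finally, sorting $z$ by the integer part of $m\kappa_{T'}(z)$ shows that $\sum_ze^{-4m\kappa_{T'}(z)}\leq9\sup_u|\mathcal C|e^{-2mu}$.
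\end{proof}

Take $T'=0$ and $T=N/2$ for even $N$. By \eqref{chen}, some $x$ has $m\kappa_{N/2}(x)\leq C(\log N+N\Lambda(2m))$. Also $\kappa_N(0)\leq2\kappa_{N/2}(x)$, and
\begin{equation}\label{plus}
m\,\e\bigl(\log W_N(0)\bigr)_+\leq1+N\Lambda(m).
\end{equation}
Therefore
\begin{equation}\label{crude}
\e|\log W_N(0)|\leq\frac Cm\bigl(\log N+N\Lambda(2m)\bigr),\qquad0<m\leq\tfrac12 .
\end{equation}
Bounds with such a logarithm go back to Alexander \cite{Al}. We cannot afford the logarithm, and we remove it at many scales by telescoping Lemma \ref{over}.

\begin{proposition}\label{scales}
Assume $F(\beta)<\beta^2/2$. There is $C_0$ such that, for every large $M$ and every $\varepsilon>0$, there are $n_0$ and a sequence of pairs $(m,\ell)$, with $m\to0$ and $\ell$ a power of two, satisfying
\begin{enumerate}
\item[$(i)$] $2M\leq\ell\Lambda(m)\leq4M$ and $\Lambda(2m)\leq C_0\Lambda(m)$;
\item[$(ii)$] $\e W_\ell(0)^m\geq M^{-C_0}e^{\ell\Lambda(m)}$;
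\item[$(iii)$] $m\,\e|\log W_{j\ell}(0)|\leq\varepsilon n$ whenever $n\geq n_0$ and $j\leq n$.
\end{enumerate}
Along this sequence $\ell\to\infty$ and $m\log\ell\to0$.
\end{proposition}

\begin{proof}
Let $m_r=2^{-r}$. By Proposition \ref{poly}, for a large constant $C_1$ the set $\mathcal G$ of those $r$ with $\Lambda(2m_r)\leq C_1\Lambda(m_r)$ has lower density at least $9/10$. Let $T_r$ be the power of two with $M\leq T_r\Lambda(m_r)<2M$, and define
\[
h_r=T_r\Lambda(m_r)-\max_x\log\e W_{T_r}(x)^{m_r}\geq0,\qquad v_r=\log\sum_x\exp\Bigl(-\frac{m_r}{2M}\kappa_{T_r}(x)\Bigr).
\]
Note that $v_r\leq d\log(2T_r+1)\leq C(r+\log M)$.

Let $r\in\mathcal G$. Averaging the definition of $h_r$ and \eqref{chen} with weights $1-1/M$ and $1/M$ gives
\[
\log\sum_x\e W_{T_r}(x)^{m_r}\leq T_r\Lambda(m_r)-h_r/2+C_1+v_r .
\]
Put $J=\lceil\log_2(8M)\rceil$. If $r'\leq r-J$, then $4m_r\leq m_{r'}/2M$, and \eqref{quad} gives $T_{r'}\Lambda(m_r)\leq1$. By Lemma \ref{over}, the left side is at least $T_r\Lambda(m_r)+v_{r'}-C$. Thus $h_r\leq2(v_r-v_{r'})+C$. Summing along consecutive elements of $\mathcal G$ in each residue class modulo $J$, we obtain
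\[
\sum_{r\in\mathcal G,\ r\leq R}h_r\leq CJR\qquad\text{for all large }R.
\]
Hence $\mathcal G'=\{r\in\mathcal G:h_r\leq C\log M\}$ has lower density at least $4/5$ for a suitable $C$. We have $\e W_{2T}(0)^m\geq(\e W_T(x)^m)^2$ for every $x$. So $(m_r,2T_r)$ satisfies $(i)$ and $(ii)$ for $r\in\mathcal G'$.

For $(iii)$, fix a large integer $J'$. By Proposition \ref{poly}, there is $C'=C'(J')$ such that $T_{r+J'}\leq C'T_r$ on a set of lower density $9/10$. So infinitely many $r$ in this set have $r,r+J'\in\mathcal G'$. Write $(m,\ell)$ and $(m',\ell')$ for the two pairs; note that $\ell$ divides $\ell'$. For large $M$, $(ii)$ gives $\e W_{\ell'}(0)^{m'}\geq1$. Then \eqref{chen} and \eqref{quad} give $m\kappa_{\ell'}(0)\leq2^{1-J'}\ell'\Lambda(m)$. Similarly $m\kappa_\ell(0)\leq2C_1M$. For $j\leq n$, subadditivity and \eqref{plus} at $m'$ now give
\[
m\kappa_{j\ell}(0)\leq8M2^{-J'}n+2C'C_1M,\qquad m\,\e\bigl(\log W_{j\ell}(0)\bigr)_+\leq2^{J'}+4M2^{-J'}n .
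\]
Choosing $J'$ and then $n_0$ large proves $(iii)$. The last assertion follows from $(i)$, \eqref{quad} and Proposition \ref{poly}.
\end{proof}

Next we extract boundary conditions from a phase. Let $4$ divide $\ell$. Cut the slab $(0,n\ell]$ into $n$ blocks $((l-1)\ell,l\ell]$, each with a left quarter, a middle half and a right quarter. With $r=\ell/2$, set
\[
b(t)=\frac1r\sum_{s=t}^{t+r-k}\Phi_s .
\]
Given $a\in\mathbb R$, call a path \emph{low} in block $l$ if $b((l-1)\ell+\ell/4)\leq a$. This property involves the path only on the closed middle half. For $\mathsf u,\mathsf v:\mathbb Z^d\to[0,\infty)$ with $\mathsf u$ finitely supported, put
\[
Y=\log\sum_{x,y}\mathsf u(x)W\bigl((0,x),(n\ell,y)\bigr)\mathsf v(y),
\]
and let $G^{\mathsf u,\mathsf v}$ be the corresponding Gibbs measure.

\begin{lemma}\label{pure}
Assume $F(\beta)<\beta^2/2$ and $a<a_+:=D_+P(0)$. Given $n$ and $\varepsilon'>0$, for all large $\ell$ there are nonrandom $\mathsf u,\mathsf v$ with $\mathsf u(0)=\mathsf v(0)=1$ such that
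\[
\e Y\leq C\bigl(1+\kappa_{n\ell}(0)\bigr),\qquad\e\,G^{\mathsf u,\mathsf v}(\text{the path is low in some block})\leq\varepsilon'.
\]
The constant $C$ does not depend on $n,\varepsilon',\ell$.
\end{lemma}

\begin{proof}
Let $T=n\ell$. We use the polymer with exponent $\beta H_N+\lambda A_N$, where $\lambda>0$ is small, and write $\la\cdot\ra$ for its Gibbs average.

Partition time into windows of length $r$, with any offset, and let $b_j$ be the value of $b$ on the $j$th full window. For $\delta>0$, Jensen's inequality gives
\[
\delta r\Bigl\la\sum_j(b_j-a_+)_+\Bigr\ra\leq\log\sum_{\mathcal J}\Bigl\la\exp\Bigl(\delta r\sum_{j\in\mathcal J}(b_j-a_+)\Bigr)\Bigr\ra ,
\]
where $\mathcal J$ runs over sets of windows. Remove $\lambda A_N$ from the numerator at a cost $CN\lambda$, and split it according to the positions at the ends of the windows. This leaves at most $\exp(CNr^{-1}\log r)$ terms. The logarithm of each is $C\sqrt N$-Lipschitz with mean at most $N(P(\delta)-\delta a_++C/r)+O_r(1)$. By Gaussian concentration, and after averaging over the offset,
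\[
\limsup_{N\to\infty}\frac1N\sum_t\e\la(b(t)-a_+)_+\ra\leq\frac{P(\delta)-P(0)-\delta a_++C\lambda+C\sqrt{r^{-1}\log r}}\delta .
\]
This is arbitrarily small if $\delta$ is small, then $r$ large and $\lambda$ small. By convexity, $\liminf\e\la A_N\ra/N\geq a_+$. Hence the same average of $\e\la(b(t)-a_+)_-\ra$ is arbitrarily small too. Consequently, for all large $N$:

(a) In the system of length $N+T$, for all but an arbitrarily small fraction of the times $t\leq N$, the probability of being low in some block of the slab $(t,t+T]$ is at most $\varepsilon'^2$.

Let $\mu_t$ be the law of $S_t$ in the system of length $N$. For small $\lambda$, Lemma \ref{gap} and convexity in $\beta$ give $\limsup\e\la H_N\ra/N\leq\beta-c$. Integration by parts gives $\e\la\omega(t,S_t)\ra=\beta(1-\e\sum_x\mu_t(x)^2)+O(\lambda)$. So for all large $N$:

(b) $\p(\max\mu_t\geq c)\geq c$ for at least $cN$ times $t$.

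Choose a large $N$ for which the expected log partition function increases by at most $TP(\lambda)+1$ from length $N$ to length $N+T$, and choose $t$ satisfying (a) and (b). We may assume $\lambda T\leq1$ and $\varepsilon'$ small. Delete from $A_{N+T}$ the terms with $t-k<s<t+T$. This changes the exponent by at most $C$. The partition function is now $e^{TF(\beta)}\sum\mathsf uW\mathsf v$, with random $\mathsf u,\mathsf v$ independent of the slab. After the slab is removed, $\mathsf u,\mathsf v$ are the forward and backward partition functions at time $t$ of the system of length $N$, with at most $k$ terms of $A_N$ deleted. Thus
\[
\Delta=\log\sum\mathsf uW\mathsf v-\log\sum_x\mathsf u(x)\mathsf v(x)
\]
satisfies $\e\Delta\leq C$. Jensen's inequality gives $\e(\Delta\,|\,\mathsf u,\mathsf v)\geq-\kappa_T(0)$. By (a), (b) and Markov's inequality, some realization of $(\mathsf u,\mathsf v)$ has all three of the following properties: $\e(\Delta\,|\,\mathsf u,\mathsf v)\leq C(1+\kappa_T(0))$; the conditional probability of a low block is at most $\varepsilon'$; and $\mathsf u(x_*)\mathsf v(x_*)\geq c\sum\mathsf u\mathsf v$ for some $x_*$. Translate $x_*$ to the origin and normalize.
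\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Suppose first that $F(\beta)=\beta^2/2$. Under the probability measure $e^{\beta H_N-N\beta^2/2}d\p\,d\nu_N$, the sequence $(\Phi_t)$ is bounded, stationary and $k$-dependent, with some mean $a$. The annealed bound gives $P(\lambda)\leq P(0)+a\lambda+C\lambda^2$, so the convex function $P$ is differentiable at $0$.

Now let $F(\beta)<\beta^2/2$, and suppose that $D_-P(0)<a<D_+P(0)$. We choose, in this order, a large $M$, the number $K=e^{4C_0M}$, a small $\varepsilon$, a large $n\geq n_0$, a small $\varepsilon'$, and a pair $(m,\ell)$ far along the sequence of Proposition \ref{scales}.

\smallskip
\emph{Step 1: the tilted slab.} Let $o_l=(l\ell,0)$ and $X_l=m\log W(o_{l-1},o_l)$. Under a new measure $Q$, the blocks are independent and block $l$ has density $\mathcal Z^{-1}e^{X_l}\indi\{e^{X_l}\leq K\}$. By $(i)$ and $(ii)$,
\begin{equation}\label{Z}
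\mathcal Z\geq\e e^{X_1}-K^{-1}\e e^{2X_1}\geq\tfrac12M^{-C_0}e^{\ell\Lambda(m)}\geq e^M .
\end{equation}
In particular the density of a block is at most $K$. Given the weights, sample in each block a path from the Gibbs measure $G_l$ between $o_{l-1}$ and $o_l$, independently. Call their concatenation $\pi$.

Replacing $(\Phi,a)$ by $(-\Phi,-a)$ if necessary, we may assume that $\pi$ is low in a given block with $Q$-probability at least $1/2$. Take $\mathsf u,\mathsf v$ from Lemma \ref{pure}. We have $\e_Qe^{-X_l}\leq e^{-M}$. So with $Q$-probability close to one, every interval $I$ of blocks satisfies
\begin{equation}\label{lln}
\sum_{l\in I}X_l\geq|I|M-3\log n,\qquad\#\{l\in I:\pi\text{ is low in }l\}\geq|I|/2-n^{2/3}.
\end{equation}
By a union bound we may also assume that every point $z$ of $\pi$, in block $l$, satisfies
\begin{equation}\label{visit}
W(o_{l-1},z)W(z,o_l)\geq\ell^{-d-2}\,W(o_{l-1},o_l).
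\end{equation}

\emph{Step 2: exchanging paths.} Call a path \emph{loose} if, in every block where $\pi$ is low, it avoids $\pi$ throughout the left quarter or throughout the right quarter. Sample $\gamma$ from $G^{\mathsf u,\mathsf v}$, independently of $\pi$ given the weights. If $\gamma$ meets $\pi$ in both outer quarters of block $l$, exchange the two paths between the last meeting in the left quarter and the first meeting in the right quarter. For fixed weights this is a measure-preserving involution. If $\pi$ was low in block $l$, then $\gamma$ is low there after the exchange. Hence
\begin{equation}\label{loose}
\e_QG^{\mathsf u,\mathsf v}(\gamma\text{ is not loose})\leq nK^n\varepsilon'\leq\tfrac1{10}.
\end{equation}
We show in the remaining steps that loose paths carry almost no mass.

\smallskip
\emph{Step 3: avoiding $\pi$ is costly.} Fix $i\leq j$ and put $q=j-i+1$. Let $\sigma$ select one outer quarter in each of $|\sigma|$ blocks among $i,\dots,j$. Let $Z_{ij}^\sigma$ be the contribution to $W(o_{i-1},o_j)$ of the paths that avoid $\pi$ in the selected quarters. Then
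\[
\e_Q\Bigl[(Z_{ij}^\sigma)^{m/2}\prod_{l=i}^je^{-X_l/2}\Bigr]\leq\mathcal Z^{-q}\sum_\pi\e\Bigl[(Z_{ij}^\sigma)^{m/2}\prod_{l=i}^je^{X_l/2}G_l(\pi)\Bigr],
\]
where $\pi$ is restricted to these blocks. For fixed $\pi$, the product on the right is nonincreasing in the weights off $\pi$, because $m/2\leq1$. The factor $Z_{ij}^\sigma$ is nondecreasing in them, and it does not involve the weights on $\pi$ in the selected quarters. By the Harris inequality, we may therefore replace $Z_{ij}^\sigma$ by the full partition function $\widetilde W$ from $o_{i-1}$ to $o_j$, computed with independent new weights in the selected quarters. We then sum over $\pi$.

In a selected block, $W(o_{l-1},o_l)\leq W_l^aW_l^b$. Here $W_l^a$ and $W_l^b$ are the partition functions of the selected quarter and of the other three quarters, both with a free end at their common boundary. The $W_l^a$ are independent of each other, of $\widetilde W$, and of all the other factors. A partition function of length $T$ with one free end has $m$th moment at most $Ce^{T\Lambda(m)}$. By the Cauchy--Schwarz inequality, the last display is at most
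\[
C^q\mathcal Z^{-q}\exp\Bigl(q\ell\Lambda(m)-|\sigma|\ell\Bigl(\frac{\Lambda(m)}8-\frac{\Lambda(m/2)}4\Bigr)\Bigr)\leq M^{Cq}e^{-|\sigma|M/8},
\]
where we used \eqref{quad}, \eqref{Z} and $(i)$. There are at most $3^q$ choices of $\sigma$. So with $Q$-probability at least $1-1/n$, for all $i,j,\sigma$,
\[
m\log Z_{ij}^\sigma\leq\sum_{l=i}^jX_l+Cq\log M-|\sigma|M/4+6\log n .
\]
Call $\sigma$ \emph{admissible} if it selects a quarter in every block strictly between $i$ and $j$ where $\pi$ is low. Since $M$ and $n$ are large, \eqref{lln} gives, for all admissible $\sigma$,
\begin{equation}\label{mid}
m\log Z_{ij}^\sigma\leq\sum_{l=i}^jX_l-qM/10+Mn^{2/3}.
\end{equation}

\emph{Step 4: the boundary conditions do not help.} Given $\pi$ and the weights on it, the other weights of block $l$ have a density proportional to $W(o_{l-1},o_l)^{m-1}\indi\{e^{X_l}\leq K\}$, which is nonincreasing. By the Harris inequality and Strassen's theorem, we can construct an environment $\omega'$ with law $\p$ such that $\omega\leq\omega'$ off $\pi$, with $(\omega,\pi,\omega')$ independent across blocks.

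Let $Y'$ be the value of $Y$ in $\omega'$. Let $L_i'$ be the log partition function from $\mathsf u$ to $o_i$ in $\omega'$. Let $L_i$ be the same quantity with $\omega$ in place of $\omega'$ in block $i$ only. Let $\tau$ be the first $i$ with $mL_i'\geq n$. Continue from $o_\tau$ to $o_n$ if $\tau\leq n$, and use the paths from $o_0$ to $o_n$ otherwise. By $(iii)$ this gives
\[
m\,\e Y'\geq nQ(\tau\leq n)-2\varepsilon n,\qquad m\,\e(Y')_-\leq\varepsilon n .
\]
Lemma \ref{pure} gives $m\,\e Y'\leq C\varepsilon n$. So $Q(\tau\leq n)$ and $Q(mY'\geq n)$ are at most $C\varepsilon$. The density of one block is at most $K$, and therefore
\[
Q(\tau\geq i,\ mL_i\geq n)\leq K\,Q(\tau=i).
\]
Summing over $i$ yields $Q(\max_imL_i\geq n)\leq C(1+K)\varepsilon$. Reading the blocks backwards gives the same bound for $\widehat L_j$, the log partition function from $o_{j-1}$ to $\mathsf v$ that uses $\omega$ in block $j$ and $\omega'$ afterwards. Thus, with $Q$-probability close to one,
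\begin{equation}\label{ends}
mY'<n,\qquad\max_imL_i<n,\qquad\max_jm\widehat L_j<n .
\end{equation}

\emph{Step 5: conclusion.} Assume \eqref{lln}, \eqref{visit}, \eqref{mid} and \eqref{ends}, which hold together with $Q$-probability at least $1/2$. Put $X=\sum_{l=1}^nX_l$. Since $\mathsf u(0)=\mathsf v(0)=1$, we have $mY\geq X$. The paths that never meet $\pi$ have total weight at most $e^{Y'}\leq e^{(X-n)/m}$.

Consider the loose paths whose first and last meetings with $\pi$ are $z$, in block $i$, and $z'$, in block $j$. Their total weight is at most $U_1U_2U_3$, the product of the total weights of their possible parts before $z$, between $z$ and $z'$, and after $z'$. These satisfy
\[
U_1W(z,o_i)\leq e^{L_i},\qquad W(o_{i-1},z)U_2W(z',o_j)\leq\sum_{\sigma\text{ admissible}}Z_{ij}^\sigma,\qquad W(o_{j-1},z')U_3\leq e^{\widehat L_j}.
\]
Multiply the three inequalities, divide using \eqref{visit}, and sum over the at most $(n\ell)^2$ pairs $(z,z')$. Since $m\log\ell\to0$, we find that $m$ times the logarithm of the resulting weight is at most
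\[
\max_{i\leq j}\Bigl(2n+\sum_{l=i}^jX_l-X_i-X_j-\frac{(j-i+1)M}{10}\Bigr)+Mn^{2/3}+1\leq X+2n-\frac{nM}{10}+2Mn^{2/3}.
\]
In the last step we applied \eqref{lln} to $\{i\}$, $\{j\}$ and the two intervals outside $[i,j]$. The right side is at most $X-n$. Hence $G^{\mathsf u,\mathsf v}(\gamma\text{ is loose})\leq2e^{-n/m}$ with $Q$-probability at least $1/2$. This contradicts \eqref{loose}, so $P$ is differentiable at $0$.

Finally, for $\lambda>0$,
\[
G_{N,\beta}\bigl(\pm(A_N/N-P'(0))\geq\varepsilon\bigr)\leq e^{-N\lambda(\varepsilon\pm P'(0))}\la e^{\pm\lambda A_N}\ra_\beta ,
\]
as in \cite{AC}. Taking $\lambda$ small and using Gaussian concentration gives the exponential bound. For each $\lambda$, $P(\lambda)$ is continuous in $\beta$. Convexity in $\lambda$ and differentiability at $0$ then give the continuity of $P'(0)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Let $\Phi_t$ be $\omega(t+1,S_{t+1})$ truncated to $[-K,K]$. For every $\theta>0$,
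\[
\frac1N\e\max_S|H_N-A_N|\leq\frac1\theta\Bigl(\log2d+\log\e e^{\theta(|\omega(1,0)|-K)_+}\Bigr).
\]
So $|F(\beta+\lambda)-P(\lambda)|\leq|\lambda|\varepsilon_K$, with $\varepsilon_K\to0$ as $K\to\infty$. Theorem \ref{thm2} gives $D_+F(\beta)-D_-F(\beta)\leq2\varepsilon_K$. Hence $F$ is differentiable, and by convexity $F'$ is continuous. The first limit is now \cite[Theorem 3]{AC}. The second follows from $\e\la H_N\ra_\beta/N=\beta(1-\e\la R_{1,2}\ra_\beta)$.
\end{proof}

\section{Proof of Proposition \ref{poly}}\label{sec3}

We will show that $\log W_N(0)$ has fluctuations of polynomial size. After a change of variables and a conditioning, it becomes the sum of the coordinates of a uniform point in a polytope defined by constraints on intervals. A polymer has only polynomially many positions at a given time, so cutting this polytope at one place increases its volume at most polynomially. The next proposition, proved in Section \ref{sec4}, shows that this is enough.

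\begin{proposition}\label{polytope}
Let $0<c_{ab}<\infty$, and let $w$ be uniform on
\[
\cP=\Bigl\{w\in[0,\infty)^n:\ \sum_{a<i\leq b}w_i\leq c_{ab}\ \text{ for all }0\leq a<b\leq n\Bigr\}.
\]
Let $\cP_t$ be obtained by omitting the constraints with $a<t<b$. Suppose that at least $n'\geq2$ of the coordinates have a density bounded by $K$, and that $\vol\cP_t\leq(n')^D\vol\cP$ for all $0<t<n$, where $D\geq1$. Then the density of $w_1+\dots+w_n$ is at most $CK(n')^{-c/D^3}$, with universal constants $C,c>0$.
\end{proposition}

Assume $F(\beta)<\beta^2/2$. Let $N$ be large and even, and put $h=\lceil N^{3/5}\rceil$. In this section $G$ is the Gibbs measure conditioned on $S_N=0$, and $\e$ includes the sampling of $S$ from $G$. Let $\cM$ contain $0$, $N$, and each other time in between independently with probability $1/h$. We call these times \emph{marked}. Fix a time $u$ and condition on $u\in\cM$. For an independent replica $S'$ and $t>u$, define
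\[
p_t=G(S'_t=S_t\,|\,S),\qquad q_t=G\bigl(S'_s\neq S_s\text{ for all }s\in\cM\cap[u,t)\ \big|\ S,\ S'_t=S_t\bigr),
\]
and define $p_u$ in the same way.

\begin{lemma}\label{kac}
For at least $cN$ values of $u\in[1,N-1]$, with conditional probability at least $c$,
\[
\prod_{t\in\cM,\ t>u}(1-q_t)\geq c .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{gap}, there are $\delta,\eta>0$ with $F(\beta+\delta)-F(\beta)\leq\delta(\beta-2\eta)$. Let $I$ be an interval of $h$ times, and let $\bar\omega_I$ be the average weight of $S$ on $I$. Raise the inverse temperature to $\beta+\delta$ on $I$, and split the partition function at the two ends of $I$. By Gaussian concentration, with probability $1-O(N^{-10})$ its logarithm is at most
\[
NF(\beta)+h\delta(\beta-2\eta)+C\sqrt{N\log N}.
\]
By \eqref{crude} and \eqref{quad}, $\kappa_N(0)\leq C\sqrt{N\log N}$. So with the same probability $\log W_N(0)\geq-C\sqrt{N\log N}$. Markov's inequality under $G$ now gives $\p(\bar\omega_I>\beta-\eta)=O(N^{-10})$.

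The variable $q_t$ does not involve the weights after time $t$. Hence integration by parts gives $\e[q_t\,\omega(s,S_s)]=\beta\,\e[q_t(1-p_s)]$ for $s>t$. Averaging over $I=(t,t+h]$, we get for $u<t\leq N-h$
\begin{equation}\label{future}
\eta\,\e q_t\leq\frac\beta h\sum_{t<s\leq t+h}\e[q_tp_s]+O(N^{-4}).
\end{equation}
The same argument with $1$ in place of $q_t$ shows that $\p(p_u\geq c)\geq c$ for at least $cN$ values of $u$.

We next compare $q_t$ with $q_s$. Given $\omega$, the polymer read backwards is a Markov chain. Let $D(x,x')$ be the probability that two independent chains started at $(t,x)$ and $(t,x')$ are apart at all times in $\cM\cap[u,t)$. We claim that
\[
D(x,x)\leq2D(x,x').
\]
Run chains $S^1,S^2$ from $x$ and $S^3$ from $x'$. At the first of these marked times at which $S^3$ meets one of the others, exchange its continuation with that of the chain it meets, choosing $S^1$ in case of a tie. This preserves the joint law. If $S^1$ and $S^2$ were apart at all these times, then the new $S^3$ is apart from one of the two others at all these times. The claim follows.

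Given $\omega$, $\cM$ and $S_s$, the mean of $q_t$ is the mean of $D(x,x)$, where $x,x'$ are independent positions at time $t$ of the chain from $(s,S_s)$. If $[t,s)$ contains no marked time, the mean of $q_s$ is the mean of $D(x,x')$. This happens with probability at least $1/4$ when $s\leq t+h<N$, independently of $\omega$, $S$ and the earlier marks. Thus $\e[q_tp_s]\leq8\,\e[q_sp_s]$ in this range.

Now $p_sq_s$ is the probability that $s$ is the first marked time in $[u,N]$ at which $S'$ meets $S$, for marked $s>u$. Hence $\sum_{s\in\cM,s>u}p_sq_s\leq1$. Also $q_t$ is independent of whether $t$ is marked. Bounding $q_t$ by $1$ for $t\geq N-h$ and using \eqref{future}, we conclude that
\[
\e\sum_{t\in\cM,\ t>u}q_t\leq C+\frac Ch\sum_{u<s<N}\e[q_sp_s]\leq C .
\]

Finally, $1-q_t\geq\rho_t(S_u)$, where $\rho_t(x)=G(S_u=x\,|\,S_t)$. For each $x$ this is a backward martingale in $t$, with mean $G(S_u=x)$. Stopping at the largest $t$ with $\rho_t(x)<\varepsilon G(S_u=x)$ and summing over $x$ gives $G(\min_t\rho_t(S_u)<\varepsilon p_u)\leq\varepsilon$. So for the above values of $u$, with probability at least $c$ the sum of the $q_t$ is at most $C$ and each $1-q_t$ is at least $c$.
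\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{poly}]
Put $L=(\log N)^{2/3}$. Modify the density of $\beta\omega(t,x)$ far in its tails, by continuing its logarithm linearly and renormalizing, to get a density $f$ with $|(\log f)'|\leq L$. Using $f$ for all the weights that the polymer can reach changes the joint law by $o(N^{-10})$ in total variation. We use $f$ in Steps 1--3.

\smallskip
\emph{Step 1: free energy coordinates.} Let $0=t_0<\dots<t_J=N$ be the marked times and $z_j=(t_j,S_{t_j})$. Condition on $\cM$, on the $z_j$, and on all weights except $\xi_j=\beta\omega(z_j)$, $1\leq j\leq J$. Let $K_{ij}$ be the contribution to $e^{-\xi_j}W(z_i,z_j)$ of the paths that avoid $z_{i+1},\dots,z_{j-1}$. These numbers are now fixed, and $K_{j-1,j}>0$. Define
\[
\delta_j=\log\frac{W(z_0,z_j)}{W(z_0,z_{j-1})K_{j-1,j}} .
\]
Splitting according to the last $z_i$ visited before $z_j$ gives $\delta_j=\xi_j+\log(1+R_j^0)$, where
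\[
R_j^u=\sum_{i=u}^{j-2}R_{ij},\qquad R_{ij}=\frac{K_{ij}}{K_{i,i+1}\cdots K_{j-1,j}}\exp\Bigl(-\sum_{i<l<j}\delta_l\Bigr).
\]
The map $\xi\mapsto\delta$ is a triangular bijection with Jacobian one. The Gibbs probability of visiting all the $z_j$ is $\prod_j(1+R_j^0)^{-1}$. So $\delta$ has conditional density proportional to
\begin{equation}\label{dens}
\prod_{j=1}^Jg(\delta_j,R_j^0),\qquad g(\delta,R)=\frac{f(\delta-\log(1+R))}{1+R}.
\end{equation}
Moreover, $\log W_N(0)$ equals $\sum_j\delta_j$ plus a constant. For the marked time $t_u$ and $j>u$, we have $1-q_{t_j}=(1+R_j^u)/(1+R_j^0)$.

\smallskip
\emph{Step 2: auxiliary variables.} Write $g(\delta,R)=\Psi(\delta,R)(1+R)^{-2L-1}$. Then
\begin{equation}\label{psi}
L\leq(1+R)\,\partial_R\log\Psi\leq3L,\qquad|\partial_\delta\log\Psi|\leq L .
\end{equation}
Let $\Gamma_j$ be Gamma variables of shape $2L+1$ and $E_{ij}$ standard exponential variables, all independent. Then $(1+R_j^0)^{-2L-1}$ is the probability that $\Gamma_jR_{ij}\leq E_{ij}$ for all $i\leq j-2$. Next write $\Psi(\delta_j,R_j^0)=\sum_{i=0}^{j-1}h_{ji}$, where
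\[
h_{j,j-1}=\Psi(\delta_j,0),\qquad h_{ji}=\Psi(\delta_j,R_j^i)-\Psi(\delta_j,R_j^{i+1})\quad(i\leq j-2).
\]
The term $h_{ji}$ is nonnegative and depends only on $\delta_{i+1},\dots,\delta_j$. Let $h_{ji}^1$ be its infimum as $\delta_j$ ranges over the interval $[\lfloor\delta_j\rfloor,\lfloor\delta_j\rfloor+1)$, and put $h_{ji}^0=h_{ji}-h_{ji}^1$. By \eqref{psi}, $h_{ji}^1\geq\frac13e^{-L}h_{ji}$.

Thus \eqref{dens} is a marginal of the density
\begin{equation}\label{aug}
\prod_jh_{j,i_j}^{s_j}\ \prod_{i\leq j-2}\indi\{\Gamma_jR_{ij}\leq E_{ij}\}
\end{equation}
for $\delta$, the labels $0\leq i_j<j$ and $s_j\in\{0,1\}$, and the variables $\Gamma,E$, the latter taken with respect to their laws above.

Call an index $0<u<J$ \emph{free} if $s_u=1$ and $i_j\geq u$ for all $j>u$. For free $u$, the first product in \eqref{aug} depends on $\delta_u$ only through $\lfloor\delta_u\rfloor$. Put $w_u=\lfloor\delta_u\rfloor+1-\delta_u$, and condition on everything except the $w_u$ with $u$ free. Each indicator in \eqref{aug} is an upper bound on the sum of these variables over an interval. So they are uniform on a polytope $\cP$ of the form in Proposition \ref{polytope}, and $\log W_N(0)$ is a constant minus their sum.

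\smallskip
\emph{Step 3: the hypotheses of Proposition \ref{polytope}.} For free $u$, let $\cP^u$ be the polytope obtained by dropping the indicators with $i<u<j$. It contains $\cP_t$ if $u$ is the $t$th free index. Drop these indicators from \eqref{aug} and integrate over the event that $u$ is free. The result is at most
\[
\int\prod_{j\leq u}g(\delta_j,R_j^0)\prod_{j>u}g(\delta_j,R_j^u)\,d\delta .
\]
By Step 1, this is the mean over $\xi$ of the probability that two separate polymers, from $z_0$ to $z_u$ and from $z_u$ to $z_J$, visit all the $z_j$. Average over the other weights and sum over the $z_j$. Only $z_u$ contributes a factor, so
\[
\e\Bigl[\indi\{u\text{ is free}\}\frac{\vol\cP^u}{\vol\cP}\Bigr]\leq(2N+1)^d .
\]
With probability $1-O(N^{-2})$, therefore, $\vol\cP_t\leq N^{d+4}\vol\cP$ for all $t$.

Given $\delta$, the pairs $(i_j,s_j)$ are independent. By \eqref{psi}, the event $i_j\geq u$ has probability
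\[
\Psi(\delta_j,R_j^u)/\Psi(\delta_j,R_j^0)\geq(1-q_{t_j})^{3L}.
\]
So $u$ is free with conditional probability at least $\frac13e^{-L}\prod_{j>u}(1-q_{t_j})^{3L}$.

In the Gaussian model, given $\cM$, the $z_j$ and all other weights, $\xi_u$ has a log-concave density whose logarithm has second derivative at least $-C$. This density is bounded and unimodal, and $\delta_u-\xi_u$ does not depend on $\xi_u$. Hence $w_u<1/\log N$ with probability at most $C/\log N$.

Combining these facts with Lemma \ref{kac}, the expected number of free $u$ with $w_u\geq1/\log N$ is at least $N^{2/5}e^{-CL}$. The number of marked times is at most $2N^{2/5}$, except with probability $e^{-cN^{2/5}}$. So with probability at least $e^{-CL}$ there are at least $N^{1/3}$ such indices.

On $\cP$, each coordinate has a nonincreasing log-concave density $\rho$, whose hazard rate is nondecreasing. Thus it exceeds $\varepsilon$ with probability at most $e^{-\varepsilon\rho(0+)}$. With probability $1-O(N^{-2})$, every free $u$ with $w_u\geq1/\log N$ therefore has $\rho\leq3\log^2N$.

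\smallskip
\emph{Step 4: conclusion.} With probability at least $e^{-CL}$, Proposition \ref{polytope} applies with $n'=\lceil N^{1/3}\rceil$, $D=3(d+4)$ and $K=3\log^2N$. On this event, the conditional density of $\log W_N(0)$ is at most $N^{-3\chi}$, for some $\chi=\chi(d)>0$. Returning to Gaussian weights, we obtain
\[
\e|\log W_N(0)|\geq e^{-CL}N^{2\chi}\geq N^\chi
\]
for all large even $N$. Given a small $m$, take the least even $N\geq m^{-2/\chi}$. Then \eqref{crude} forces $N\Lambda(2m)\geq1$, which proves the proposition.
\end{proof}

\section{Proof of Proposition \ref{polytope}}\label{sec4}

The partial sums of $w$ form a random height function with hard constraints on its differences. We first bound the density of a height difference by a capacity built from the forces on the constraints. We then show that a force acting across a point with large height fluctuations makes a cut at that point profitable. If the forces did not decay with the scale, the total profit would exceed $D\log n'$. Related estimates for surfaces with convex or hard constraints are in \cite{MP,MiP}. The competition between a logarithmic entropy and the confinement of a walk is suggested by the heuristics of Brunet and Derrida \cite{BrD}. Notation in this section is independent of the previous ones, and all constants are universal.

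Let $V$ be a finite set. Given finite numbers $c_{ab}$ for all ordered pairs $a\neq b$, consider
\[
\cP(c)=\{x\in\mathbb R^V/\mathbb R\indi:\ x_b-x_a\leq c_{ab}\text{ for all }a\neq b\}.
\]
Assume that it has nonempty interior, and let $x$ be uniform on it. The function $\log\vol\cP(c)$ is concave, by the Brunn--Minkowski inequality. It is differentiable because the constraints have distinct outer normals. Call $\tau_{ab}=\partial_{c_{ab}}\log\vol\cP(c)\geq0$ the \emph{force} on $(a,b)$. For a set $\cE$ of pairs, with $\tau(\cE)=\sum_{e\in\cE}\tau_e$,
\begin{equation}\label{force}
\vol\cP(c+s\indi_\cE)\leq e^{s\tau(\cE)}\vol\cP(c),\qquad s\in\mathbb R .
\end{equation}

The indicator function of such a system of constraints is log-concave, and it satisfies the lattice condition $g(x\vee y)g(x\wedge y)\geq g(x)g(y)$. Both properties are preserved by integrating out variables \cite{Pr,KR}. We use the following consequence. Suppose the heights on a nonempty set are prescribed in two ways, $\xi\leq\xi'\leq\xi+s$, both leaving positive volume. Then the two uniform laws can be coupled so that
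\begin{equation}\label{couple}
x\leq x'\leq x+s .
\end{equation}
Indeed, the law of one further height is stochastically increasing in the prescribed ones and commutes with adding a constant. We couple it by quantiles, add it to the prescribed set, and repeat.

For disjoint nonempty $S,T\subset V$, define
\[
\iota(S,T)=\sup_{s>0}s^{-1}d_{\rm TV}\bigl(x_{S\cup T},\ x_{S\cup T}+s\indi_T\bigr),
\]
where heights are taken modulo constants. This is nondecreasing in $S$ and in $T$. Given the differences within $S$ and within $T$, the remaining variable has a log-concave density. For a unimodal density $\rho$, the distance to its translate by $s$, divided by $s$, is at most $\max\rho$ and tends to it as $s\downarrow0$. Hence $\iota(S,T)$ is the expected maximum of this conditional density, and the supremum is a limit as $s\downarrow0$. By \eqref{force},
\begin{equation}\label{cut}
\iota(S,S^c)\leq\tau(\text{pairs with exactly one end in }S).
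\end{equation}

\begin{lemma}\label{series}
Partition $V$ into layers $U_0,G_1,U_1,\dots,G_k,U_k$, with $U_0$ and $U_k$ nonempty. Let $\cE$ be the set of pairs not contained in any $U_{i-1}\cup G_i\cup U_i$. Then
\[
\iota(U_0,U_k)\leq12k^{-3/2}\sum_{i=1}^k\iota\Bigl(\bigcup_{j<i}U_j,\ \bigcup_{j\geq i}U_j\Bigr)+6\sqrt k\,\tau(\cE).
\]
\end{lemma}

\begin{proof}
If some $U_i$ is empty, every pair across it belongs to $\cE$, and \eqref{cut} suffices. Otherwise condition on the differences within each $U_i$. Let $Y_i$ be the height of a fixed vertex of $U_i$ minus that of a fixed vertex of $U_{i-1}$. The conditional density $g$ of $Y=(Y_1,\dots,Y_k)$ is log-concave, and
\[
g=f\cdot Q,\qquad f(y)=\prod_if_i(y_i).
\]
Here $f$ is, up to normalization, the volume of the heights in the $G_i$ that satisfy the constraints outside $\cE$, and $Q(y)$ is the fraction of them that also satisfy those in $\cE$.

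Let $g^s=fQ^s$ be the same function with the constraints in $\cE$ relaxed by $s$. By log-concavity, $\int g^s\leq e^{s\lambda}$, where $\lambda$ is the right derivative of $\log\int g^s$ at $0$. Fatou's lemma and \eqref{force} give $\e\lambda\leq\tau(\cE)$. Let $y'=y+se_i$. When $f(y)$ and $f(y')$ are positive, \eqref{couple} gives $Q(y')\leq Q^s(y)$ and $Q(y)\leq Q^s(y')$. Therefore
\begin{equation}\label{Q}
\int\min(f(y),f(y'))\,|Q(y)-Q(y')|\,dy\leq2(e^{s\lambda}-1).
\end{equation}

Define
\[
T_i(y)=\frac{\min(g(y-se_i),g(y))-\min(g(y),g(y+se_i))}{g(y)},
\]
and define $T_i^0$ in the same way with $f$ in place of $g$. Then $|T_i|\leq1$, the mean of $T_i$ given $(Y_j)_{j\neq i}$ is zero, and $T_i^0$ depends only on $Y_i$. The number $\min(g(y),g(y'))$ lies between $Q(y)\min(f(y),f(y'))$ and $Q(y')\min(f(y),f(y'))$. So \eqref{Q} gives $\int|T_i-T_i^0|g\leq4(e^{s\lambda}-1)$. For $i\neq j$ we have $\int T_iT_jg=\int T_i(T_j-T_j^0)g$, and hence
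\[
\int\Bigl(\sum_iT_i\Bigr)^2g\leq k+4k^2(e^{s\lambda}-1).
\]

Let $\iota_i=\sup_{s>0}s^{-1}d_{\rm TV}(Y,Y+se_i)$ under $g$, and let $\bar\iota$ be the average of these numbers. The expectation of $\iota_i$ is the $i$th term of the sum in the lemma. A change of variables gives
\[
\int T_i(y)\sum_jy_j\,g(y)\,dy=s\int\min(g(y),g(y+se_i))\,dy\geq s(1-s\iota_i).
\]
Take $1/s=2\bar\iota+k\lambda$. Then $\sum_iT_i$ has variance at most $9k$, and its covariance with $\sum_jY_j$ is at least $sk/2$. So $\sum_jY_j$ has standard deviation at least $s\sqrt k/6$. A log-concave density is bounded by the reciprocal of its standard deviation. Thus the conditional density of $\sum_jY_j$ is at most $6(2\bar\iota+k\lambda)/\sqrt k$. Averaging over the conditioning completes the proof.
\end{proof}

\begin{lemma}\label{cap}
If $\psi:V\to[0,1]$ equals $0$ on $S$ and $1$ on $T$, then
\[
\iota(S,T)\leq C\sum_{a\neq b}\tau_{ab}|\psi(a)-\psi(b)|^{4/3}.
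\]
\end{lemma}

\begin{proof}
For $I=(\alpha,\alpha')\subset(0,1)$, write $\iota(I)=\iota(\{\psi\leq\alpha\},\{\psi\geq\alpha'\})$. Fix $k$ such that $12k^{-3/2}\leq L^{-4/3}$, where $L=2k-1$. Divide $I$ into $L$ equal parts, and let $I_1,\dots,I_k$ be the interiors of the odd-numbered ones. Lemma \ref{series} with $G_i=\psi^{-1}(I_i)$ gives
\[
\iota(I)\leq L^{-4/3}\sum_i\iota(I_i)+C\tau(\cE_I).
\]
Here $\cE_I$ consists of the pairs for which the interval between $\psi(a)$ and $\psi(b)$ meets $I$ and has length at least $|I|/L$.

Iterate, starting from $(0,1)$. The intervals of generation $j$ are disjoint and have length $L^{-j}$. By \eqref{cut}, the remainder after $j$ generations is at most $L^{-j/3}$ times the total force, so it tends to zero. A pair with $|\psi(a)-\psi(b)|=y$ is counted in generation $j$ only if $y\geq L^{-j-1}$, and then at most $CyL^j$ times. Its total coefficient is at most $Cy\sum_{j:\,L^{-j-1}\leq y}L^{-j/3}\leq Cy^{4/3}$.
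\end{proof}

Now return to Proposition \ref{polytope}. Take $V=\{0,\dots,n\}$ and $x_i=w_1+\dots+w_i$. The conditions $w_i\geq0$ correspond to $c_{i,i-1}=0$. To the other backward pairs we assign the redundant value $1$, so they carry no force. Let $\varphi_t(u)$ be the logarithm of the volume when the constraints with $a<t<b$ are relaxed by $u$. This function is concave and nondecreasing. Writing $\varphi_t'$ for its right derivative, we have by hypothesis
\begin{equation}\label{budget}
\int_0^\infty\varphi_t'(u)\,du\leq D\log n' .
\end{equation}

\begin{lemma}\label{absorb}
Let $t\notin T\subset V$, and let $\cE$ be a set of pairs $(a,b)$ in $T$ with $a<t<b$. If $\tau(\cE)\geq p$ and $\iota(\{t\},T)\leq\kappa\leq p/16$, then $\varphi_t'\geq p/2$ on $[0,1/(16\kappa))$.
\end{lemma}

\begin{proof}
Discard the redundant backward pairs. Split $t$ into two vertices with prescribed heights $y_-$ and $y_+$. Attach to the first the constraints joining $t$ to smaller vertices, and to the second those joining it to larger vertices. Let $\nu_{y_-,y_+}$ be the density of the heights on $T$ in the resulting system. The choice $(0,0)$ describes $\cP$. The choice $(u,0)$ describes the polytope relaxed by $u$, after the heights to the left of $t$ are raised by $u$. The density $\nu_{u,u}$ is the translate of $\nu_{0,0}$ by $u\indi$.

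The lattice condition gives $\nu_{u,0}(z')\nu_{0,0}(z)\geq\nu_{u,0}(z)\nu_{0,0}(z')$ for $z\leq z'$. Hence $\nu_{u,0}\geq\nu_{0,0}$ on the increasing set $B$ generated by $\{\nu_{u,0}>\nu_{0,0}\}$. By \eqref{couple},
\[
d_{\rm TV}(\nu_{u,0},\nu_{0,0})=\nu_{u,0}(B)-\nu_{0,0}(B)\leq\nu_{u,u}(B)-\nu_{0,0}(B)\leq u\kappa .
\]
Let $\Xi$ be the event that every constraint in $\cE$ holds with slack at least $1/p$. By \eqref{force}, $\nu_{0,0}(\Xi)\leq e^{-1}$. For $u=1/(8\kappa)$, it follows that
\[
e^{\varphi_t(u-1/p)-\varphi_t(u)}\leq\nu_{u,0}(\Xi)\leq e^{-1}+\tfrac18<\tfrac12 .
\]
Since $u-1/p\geq1/(16\kappa)$, concavity finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{polytope}]
Select $n'$ indices $i$ for which $w_i$ has density at most $K$, and let $r(s)$ be the number of selected indices that are at most $s$. For a pair $e=(a,b)$, let $I_e$ be the interval between $r(a)$ and $r(b)$. For an interval $B\subset[0,n']$, put
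\[
J(B)=\sum_e\tau_e\Bigl(\frac{|I_e\cap B|}{|B|}\Bigr)^{4/3}.
\]
Fix an integer $N\geq64$, to be chosen at the end, and put $A=\log N$ and $k=\lfloor A^{-1}\log n'\rfloor$. Starting from $B_0=[0,N^k]$, divide each interval into $N$ equal children until unit length is reached. By Lemma \ref{cap}, the density of $x_n-x_0$ is at most $CJ(B_0)$. By convexity,
\[
\theta(B):=\frac1N\sum_{B'\text{ child of }B}J(B')-J(B)\geq0 .
\]

A unit interval corresponds to a selected index $i$, and its value of $J$ is the total force on the pairs that separate $i-1$ from $i$. Translating $x_i,\dots,x_n$ preserves volume, so the forward forces across this place add up to the backward force $\tau_{i,i-1}$. The latter is the density of $w_i$ at $0+$. Thus $J\leq2K$ on unit intervals, and hence on all intervals of the tree.

\smallskip
\emph{Step 1: one generation.} Let $|B|\geq N$. Let $\cE_B$ consist of the pairs for which $I_e$ contains the closed middle half of $B$; these are forward pairs. Let $T_B$ be the set of vertices $s$ with $r(s)$ outside the open middle half. We claim that
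\begin{equation}\label{one}
\tau(\cE_B)\geq J(B)-C_1\theta(B),
\end{equation}
and that there is a child $B^*$, contained in the middle half, such that
\begin{equation}\label{two}
\iota(\{t\},T_B)\leq C_1A^{-4/3}\theta(B)\qquad\text{whenever }r(t)\in B^* .
\end{equation}
Note that $J(B^*)\geq\tau(\cE_B)$.

Rescale so that $B=[0,1]$. If $e\notin\cE_B$, then $y=|I_e\cap B|\leq3/4$, and $I_e$ overlaps at most $Ny+2$ children. By H\"older's inequality, the coefficient of $\tau_e$ in $\theta(B)$ is at least
\begin{equation}\label{coef}
y^{4/3}\bigl((y+2/N)^{-1/3}-1\bigr)\geq c\min\bigl(y,\ N^{1/3}y^{4/3}\bigr)\geq cy^{4/3}.
\end{equation}
This proves \eqref{one}.

Let $\Psi(v)$ be $\log(1/(8|v|))/\log(N/8)$, truncated to $[0,1]$. For $v\in[3/8,5/8]$, set $\psi_v(s)=\Psi(r(s)-v)$. This function equals $1$ when $r(s)$ lies in a child containing $v$, and it vanishes on $T_B$. In particular it vanishes at both ends of each pair in $\cE_B$. For any other pair $e=(a,b)$,
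\[
\int_{3/8}^{5/8}|\psi_v(a)-\psi_v(b)|^{4/3}dv\leq\int_{\mathbb R}|\Psi(v+y)-\Psi(v)|^{4/3}dv\leq CA^{-4/3}\min\bigl(y,\ N^{1/3}y^{4/3}\bigr).
\]
The first bound in the minimum holds because $|\log|1+1/v||^{4/3}$ is integrable on $\mathbb R$. The second follows from $\int|\Psi'|^{4/3}\leq CA^{-4/3}N^{1/3}$. Comparing with \eqref{coef}, we find a $v$ for which Lemma \ref{cap}, applied to $1-\psi_v$, gives \eqref{two}.

\smallskip
\emph{Step 2: descending the tree.} Put $\eta=1/(32C_1)$. We descend from $B_0$ in stages. A stage starts at an interval with some value $J=p$, and with the threshold $\lambda=\eta p$. At the current interval $B$ we do the following.
\begin{itemize}
\item If $\theta(B)>\lambda$, move to a child with the largest value of $J$. This increases $J$ by more than $\lambda$.
\item If $\theta(B)\leq\lambda$, call the step \emph{special}, move to $B^*$, and halve $\lambda$. This decreases $J$ by at most $C_1$ times the old value of $\lambda$.
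\end{itemize}
The stage ends as soon as $J\geq2p$ or a unit interval is reached. Let $t$ be a vertex with $r(t)$ in the final unit interval. Then $r(t)$ belongs to every interval visited.

Suppose that a stage has $j$ special steps. The total decrease of $J$ during it is at most $2C_1\eta p\leq p/2$, and each ordinary step gains more than $2^{-j}\eta p$. So the stage has at most $C2^j$ steps. If $j\geq1$, then at its last special step \eqref{one} and \eqref{two} give
\[
\tau(\cE_B)\geq p/2,\qquad\iota(\{t\},T_B)\leq C_1A^{-4/3}2^{1-j}\eta p\leq p/32 .
\]
By Lemma \ref{absorb}, $\varphi_t'\geq p/4$ on an interval of length at least $cA^{4/3}2^j/p$.

Let there be $R$ stages, with parameters $(p_i,j_i)$. Since $p_{i+1}\geq2p_i$, the ranges $(p_i/8,p_i/4]$ are disjoint. Integrating the level sets of $\varphi_t'$ over these ranges and using \eqref{budget}, we get
\[
D\log n'\geq cA^{4/3}\sum_{i:\,j_i\geq1}2^{j_i}.
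\]
Counting the steps of the descent therefore gives
\[
A^{-1}\log n'-1\leq k\leq C\sum_{i=1}^R2^{j_i}\leq C_2R+C_2A^{-4/3}D\log n' .
\]
Take the least $N\geq64$ with $A\geq(2C_2D)^3$. Then $R\geq cD^{-3}\log n'-C$. Finally $2^{R-1}J(B_0)\leq2K$, and so $J(B_0)\leq CK(n')^{-c/D^3}$. This completes the proof.
\end{proof}

\end{document}
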